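# Private regression from perturbed statistics needs nearly $d^2$ samples, whatever the statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to share sensitive data for regression is to transform each record, add up the results and publish the sum with noise. Honkela et al. [1] used this scheme to predict drug sensitivity under pure differential privacy. They had to cut the dimension $d$ drastically, and they observed that the transformation can be designed freely. Could a better design support more dimensions? Here we determine the limit of the whole scheme up to logarithmic factors. For every transformation, noise distribution and learner, linear regression on $n$ Gaussian records with privacy parameter $\epsilon$ requires $n\epsilon\gtrsim d^2/\log^2d$, even for well-conditioned covariates. Order $d^2$ suffices, whereas mechanisms outside the scheme need only order $d$. We also find the exact limiting value of the best attainable rank correlation. It passes through three phases, and in the middle one nothing beats ignoring the correlations between covariates. The proof combines a factorisation property of additive noise with a polynomial argument from quantum communication complexity.

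## 1 Introduction

Perturbing sufficient statistics is a standard route to differential privacy [2] in regression and Bayesian inference [1, 3, 4]. It reads the data once, and the release can be reused without further privacy cost. Its weakness is dimension. The main experiment of Honkela et al. [1] keeps 10 of 17490 genes, and the authors attribute the need for such reductions to a conflict between privacy and dimension. However, private regression is now known to be possible with a number of records nearly linear in $d$ [5, 6]. The loss could therefore come from the particular statistics, from the particular noise, or from the decision to publish a noisy sum at all. We separate these causes.

## 2 Learning from perturbed statistics

We call a mechanism *additive* if on records $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$ it releases

$$
Y=\sum_{i=1}^nT(z_i)+\xi . \tag{1}
$$

Here $T$ is a measurable map into some $\mathbb R^m$, and the noise $\xi$ is independent of the data. The integer $m$, the map $T$ and the law of $\xi$ are arbitrary, but they are fixed before the data are seen. With its thresholds fixed, the mechanism of [1] is additive, as is every variant allowed by its "transformed linear regression" interpretation. So are noisy histograms, higher moments and random feature sketches of any size, with arbitrarily correlated noise.

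Earlier lower bounds concern statistics that have already been chosen. An accurate Gram matrix takes about $d^{3/2}$ records under approximate privacy [7], which is the usual explanation for the cost of perturbing sufficient statistics [6]. There are general bounds for answering given linear queries [8, 9], and bounds for arbitrary noise added to particular regression sketches [10]. They do not settle our question, because the learner wants only $d$ coefficients and need not recover the sum in (1). The $d^2$ term for polynomial-time private regression [11] is computational, while our learners are computationally unrestricted. We know of no earlier bound for all mechanisms (1) that exceeds the order $d$ valid for every private mechanism.

The standard arguments cannot reach $d^2$. A packing argument applies to all purely private mechanisms, so it stops near $d$. An argument that also covers approximate privacy stops near $d^{3/2}$, which Gaussian noise achieves. A proof must use both additivity and pure privacy.

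Ours has two steps.

1. The ability of an additive release to distinguish two populations is governed by one bounded function of a single record. This function factors through a fixed Hilbert space with norm at most $d$.
2. Such a function responds to a hidden direction like a bounded polynomial of degree $O(\log d)$, and hence only weakly.

The second step is a spherical version of Razborov's method [12], in the factorisation norm formulation of Linial and Shraibman [13]. The hard distributions are hidden-direction models of the kind used for statistical query lower bounds [14].

## 3 Results

Let the covariates be Gaussian with unknown covariance $I\preceq\Sigma\preceq\kappa I$, and let the best linear predictor have correlation $\rho$ with the response. Both $\kappa>1$ and $\rho\in(0,1)$ are fixed. The smallest worst-case error that an $\epsilon$-differentially private additive mechanism permits for the coefficient vector $\beta$ satisfies (Theorem 7)

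$$
c\min\left\{1,\sqrt{\frac dn}+\frac{d^2}{n\epsilon\log^2d}\right\}
\le\inf\,\sup\,\mathbb E|\hat\beta-\beta|
\le C\left(\sqrt{\frac dn}+\frac{d(d+\log n)}{n\epsilon}\right). \tag{2}
$$

The upper bound uses the three statistics of [1], computed from records projected onto a ball. No other statistics can improve on them by more than logarithmic factors. The noise of [1] can be improved: at a fixed threshold per coordinate, its Laplace matrix has operator norm of order $d^{5/2}/\epsilon$, and correlated noise lowers this to $d^2/\epsilon$. The remaining gap of nearly a factor $d$ from unrestricted mechanisms [5] is the price of the form (1).

Predictions in [1] are judged by Spearman's rank correlation, for which we obtain exact limits (Theorem 6). Write $S(r)=\frac6\pi\arcsin\frac r2$. As $d\to\infty$, the best worst-case rank correlation behaves as follows.

| Amount of private data | Best additive mechanism | Best private mechanism |
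|---|---|---|
| $d\ll n\epsilon\ll d^{3/2}/\log d$ | $0$ | $S(\rho)$ |
| $d^{3/2}\ll n\epsilon\ll d^2/\log^2d$ | $S\!\left(\frac{2\sqrt\kappa}{\kappa+1}\rho\right)$ | $S(\rho)$ |
| $d^2\ll n\epsilon$ | $S(\rho)$ | $S(\rho)$ |

These limits allow non-linear predictors. They are unchanged if the learner also holds $o(d)$ non-private records, like the small internal data set in [1].

The middle value is attained by using only the marginal associations between covariates and response. In that range, therefore, privacy budget spent on the Gram matrix buys nothing in the worst case. For $\rho=0.6$ and $\kappa=9$, the rank correlation stays at $0.35$ instead of $0.58$. The factor $2\sqrt\kappa/(\kappa+1)$ comes from Kantorovich's inequality, which Bickel and Levina [15] used to analyse the naive Bayes classifier. Here it is also a limit on every learner.

For a Gaussian mean, the same argument gives the threshold $n\epsilon\approx d^{3/2}$ (Theorem 4), again compared with about $d$ for unrestricted mechanisms [16].

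We do not determine the correct powers of $\log d$. The lower bounds also do not cover methods that choose $T$ after looking at data, such as private gradient descent or data-dependent perturbation [17].

## 4 Methods

### 4.1 Regression model and ranking

Let $\mathcal G$ be the set of centred Gaussian laws of $(x,y)$ with

$$
I\preceq\Sigma=\operatorname{Cov}(x)\preceq\kappa I,\qquad \operatorname{Var}(y)=1,\qquad \mathbb E[y\mid x]=x^T\beta,\qquad \beta^T\Sigma\beta=\rho^2 .
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms. Constants $c,C>0$ depend at most on $\kappa$ and $\rho$ and may change between occurrences. Throughout, $0<\epsilon\le1$ and $d$ exceeds a sufficiently large constant.

The Spearman correlation of a measurable score $f:\mathbb R^d\to\mathbb R$ under a law $P$ is

$$
\operatorname{Sp}(f,P)=3\,\mathbb E\big[\operatorname{sign}(f(x_1)-f(x_2))\operatorname{sign}(y_1-y_3)\big],
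$$

where the three records are independent with law $P$. For Gaussian $P$, a linear score with Pearson correlation $r$ has $\operatorname{Sp}=S(r)$ by Pearson's formula. If $r$ is the correlation of the best linear score, then

$$
\operatorname{Sp}(f,P)\le S(r)\quad\text{for every }f. \tag{3}
$$

To see this, let $U$ be the rank of $f(x)$, with ties broken at random and scaled to be uniform on $[-1,1]$. Then $\operatorname{Sp}=3\mathbb E[U\,m(x)]$, where $m(x)=\mathbb E[2\Phi(y)-1\mid x]$ and $\Phi$ is the standard normal distribution function. The function $m$ is non-decreasing in $x^T\beta$, so the rearrangement inequality gives (3).

### 4.2 Differential privacy

As in [1], a mechanism is $\epsilon$-differentially private if replacing one record changes the probability of every event by a factor of at most $e^\epsilon$. A *learner* is any measurable, possibly randomised function of what it observes. A randomly drawn public map $T$ is also allowed, provided that (1) is private for each draw. Our lower bounds average over a fixed prior, so they extend to this case by conditioning on $T$.

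### 4.3 Two additive mechanisms

A bar denotes projection onto the Euclidean ball of radius $B$. Put $p=d+1$.

The *full mechanism* uses $T(z)=\bar z\bar z^T$ and the matrix $t$ noise

$$
\xi=\lambda H^{-1/2}G,\qquad\lambda=4pB^2/\epsilon .
$$

Here $G$ is a $p\times p$ standard Gaussian matrix, and $H$ is an independent standard Wishart matrix with $3p$ degrees of freedom. Let $\hat\Sigma$ and $\hat q$ be the $xx$ and $xy$ blocks of $(Y+Y^T)/(2n)$. If $\hat\Sigma\succeq I/2$, the estimate $\hat\beta$ is the projection of $\hat\Sigma^{-1}\hat q$ onto the unit ball. Otherwise it is zero.

The *marginal mechanism* uses $T(z)=\operatorname{sign}(y)\bar x$ and noise with density proportional to $\exp(-\epsilon|\xi|/(2B))$. It predicts with the score $x^TY$.

The second noise is a $K$-norm mechanism [8]. The first is an easily sampled substitute for nuclear norm noise [8, 18]. We claim no novelty for the orders that they achieve.

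To bound the effect of projection we use

$$
\mathbb E(\chi^2_p-2p-4h)_+\le4e^{-h-p/8},\qquad h\ge0, \tag{4}
$$

which follows from $s_+\le4e^{s/4}$ and $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$.

### 4.4 The unrestricted method used for comparison

The last column of the table follows from the generic private learner of [19]. Take an $a$-net of the unit sphere with at most $(3/a)^d$ points. Select $\theta$ from it by the exponential mechanism, with loss equal to the number of records for which $x_i^T\theta$ and $y_i$ differ in sign.

The probability of a sign difference is $\pi^{-1}\arccos\operatorname{Corr}(x^T\theta,y)$. Its expected excess over the best point of the net is at most

$$
C\left(\sqrt{\frac{d\log(3/a)}n}+\frac{d\log(3/a)}{n\epsilon}\right).
$$

If $n\epsilon/d\to\infty$ and $a\to0$ slowly enough, the correlation tends to $\rho$ in probability, uniformly over $\mathcal G$.

# Supplementary Information

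## A Theory of additive mechanisms

Fix an $\epsilon$-differentially private additive mechanism. Let $\mu_P$ be the law of $Y$ when the records are independent with law $P$. Densities of parametrised families are taken to be jointly measurable, which is possible on Euclidean spaces.

### A.1 Factorising the likelihood ratio

**Theorem 1.** *There are a Hilbert space $\mathcal H$ and a map $\Psi$ from records to its unit ball, depending only on the mechanism, with the following property. Let $P,Q$ be laws of a record, let $\ell=\log(d\mu_P/d\mu_Q)$, and let $K\ge1$. Then there is $A\in\mathcal H$ with $\|A\|\le K$ such that $\varphi(z)=\langle A,\Psi(z)\rangle$ satisfies $|\varphi|\le1$ and*

$$
\mu_P\{\ell\ge K\}\le\frac{4n\epsilon}K\int\varphi\,d(P-Q).
$$

*Proof.* Fix a record $z_0$. Replacing $T$ by $T-T(z_0)$ and $\xi$ by $\xi+nT(z_0)$, we may assume $T(z_0)=0$. Let $\nu$ be the law of $\xi$, and let a superscript $z$ denote translation of a measure by $T(z)$. Privacy for the data sets $(z,z_0,\dots,z_0)$ and $(z_0,\dots,z_0)$ gives

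$$
e^{-\epsilon}\nu\le\nu^z\le e^\epsilon\nu . \tag{5}
$$

Set $\mathcal H=L^2(\nu)$ and $\Psi(z)=(d\nu^z/d\nu-1)/(2\epsilon)$. Then $\|\Psi(z)\|\le(e^\epsilon-1)/(2\epsilon)\le1$.

By iterating (5), the law of $\xi$ plus an independent sum of finitely many values of $T$ is equivalent to $\nu$. In particular, $\ell$ is well defined. Inequality (5) is preserved by convolution, so it also holds with $\mu_P$ or $\mu_Q$ in place of $\nu$. Since $\log(d\mu_P^z/d\mu_Q^z)=\ell(\cdot-T(z))$, it follows for every $z$ that

$$
|\ell(\cdot+T(z))-\ell(\cdot)|\le2\epsilon\qquad\nu\text{-almost everywhere}. \tag{6}
$$

The truncation $\ell_K=\max(-K,\min(K,\ell))$ also satisfies (6).

Choose $J$ uniformly from $\{0,\dots,n-1\}$. Let $Z$ be the sum of $T$ over $J$ records from $P$ and $n-1-J$ records from $Q$, all independent. Define $A(\cdot)=\mathbb E\ell_K(\cdot+Z)$. Then $\|A\|\le K$ and

$$
\varphi(z)=\frac1{2\epsilon}\,\mathbb E\big[\ell_K(\xi+Z+T(z))-\ell_K(\xi+Z)\big].
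$$

The law of $\xi+Z$ is equivalent to $\nu$, so (6) gives $|\varphi|\le1$.

Changing the records from $Q$ to $P$ one at a time yields

$$
2n\epsilon\int\varphi\,d(P-Q)=\int\ell_K\,d(\mu_P-\mu_Q)=\int\ell_K(1-e^{-\ell})\,d\mu_P .
$$

The last integrand is non-negative everywhere and is at least $K/2$ on $\{\ell\ge K\}$. ∎

### A.2 Bounded functions with a small factorisation

Let $O=(u,v,w)$ be a uniformly random orthonormal triple in $\mathbb R^d$, viewed as a $d\times3$ matrix. Given $O$, let $\omega^\perp$ be a uniform unit vector orthogonal to its columns.

**Theorem 2.** *Let $A$ and $\Psi$ be measurable Hilbert space valued maps on triples and on the unit sphere, respectively. Suppose that $\|A\|\le d$, $\|\Psi\|\le1$ and $|\langle A(O),\Psi(\omega)\rangle|\le1$ for all $O,\omega$. For $\tau\in\mathbb R^3$ with $|\tau|<1$, put*

$$
F(\tau)=\mathbb E\Big\langle A(O),\Psi\big(O\tau+\sqrt{1-|\tau|^2}\,\omega^\perp\big)\Big\rangle .
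$$

*Then $F$ has a gradient $\gamma$ at zero, $|\gamma|\le C\log d$, and*

$$
|F(\tau)-F(0)-\gamma^T\tau|\le C|\tau|^2\log^2d .
$$

*Proof.* (i) *One direction.* Put $D=d-2$. Suppose first that $A$ and $\Psi$ are both defined on the unit sphere of $\mathbb R^D$ and obey the same bounds. Let

$$
F_1(s)=\mathbb E\big[\langle A(u),\Psi(\omega)\rangle\mid u^T\omega=s\big]
$$

for uniform unit vectors $u,\omega$. Then $|F_1|\le1$.

We use two classical facts [20]. Averaging over $\{\omega:u^T\omega=s\}$ multiplies spherical harmonics of degree $k$ by the Gegenbauer polynomial $P_k(s)$, normalised by $P_k(1)=1$. Moreover,

$$
P_k(s)=\mathbb E\,\zeta(s)^k,\qquad\zeta(s)=s+\mathrm i\sqrt{1-s^2}\,X,
$$

where $X$ has density proportional to $(1-x^2)^{(D-4)/2}$ on $[-1,1]$. Expanding $A$ and $\Psi$ in spherical harmonics gives $F_1=\sum_ka_kP_k$, with $\sum_k|a_k|\le d$ by Cauchy–Schwarz.

For real $|s|\le1/2$ we have $|\zeta(s)|^2=1-(1-s^2)(1-X^2)$, and hence $|\zeta(s)|\le1-\frac38(1-X^2)$. On the complex disc of radius $3/4$ we have $|\zeta'|\le3$. Thus $|\zeta|\le1$ on the disc of radius $(1-X^2)/8$ about $s$. For $2N\le D-3$, Cauchy's estimate and a beta integral give

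$$
|P_k^{(N)}(s)|\le N!\,8^N\,\mathbb E(1-X^2)^{-N}=N!\,8^N\prod_{i=1}^N\frac{D-1-2i}{D-2-2i}\le N!\,16^N .
$$

The series can therefore be differentiated term by term, and $|F_1^{(N)}|\le d\,N!\,16^N$ on $[-1/2,1/2]$.

Take $N=\lceil\log_2d\rceil$ and $|s|\le1/4$. On $[s-1/32,s+1/32]$, the Taylor polynomial of degree $N-1$ at $s$ differs from $F_1$ by at most $d2^{-N}\le1$. It is thus bounded by 2 there. Bernstein's inequality says that a polynomial of degree at most $N$, bounded by $M$ on $[-1,1]$, has derivative at most $NM/\sqrt{1-x^2}$ in absolute value at $x$. Applying it on our interval, and then to the derivative on the middle half, gives

$$
|F_1'(s)|\le C\log d,\qquad|F_1''(s)|\le C\log^2d\qquad(|s|\le1/4). \tag{7}
$$

(ii) *Three directions.* Consider a chord of the ball $|\tau|\le1/4$. The hypotheses are preserved when $O$ is multiplied on the right by a fixed orthogonal matrix, so we may assume that only $\tau_1$ varies along the chord.

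Condition on $v,w$ and put $b=(1-\tau_2^2-\tau_3^2)^{1/2}\ge1/2$. The argument of $\Psi$ is $\tau_2v+\tau_3w+b\omega$. Here $\omega$ is uniform among the unit vectors in $\{v,w\}^\perp$ with $u^T\omega=\tau_1/b$, and $|\tau_1|/b\le|\tau|\le1/4$. So (7) applies conditionally. After averaging over $v,w$, the first and second derivatives of $F$ along every chord are bounded by $C\log d$ and $M=C\log^2d$, respectively.

Hence $F+M|\tau|^2/2$ is convex on the ball and $F-M|\tau|^2/2$ is concave. Let $\gamma$ be a subgradient of the first at zero and $\gamma'$ a supergradient of the second. Then

$$
\gamma^T\tau-M|\tau|^2/2\le F(\tau)-F(0)\le\gamma'^T\tau+M|\tau|^2/2 .
$$

Letting $\tau\to0$ shows that $\gamma=\gamma'$, and the first derivative bound gives $|\gamma|\le C\log d$. This proves the claim for $|\tau|\le1/4$. For larger $|\tau|$ it follows from $|F|\le1$ and the bound on $\gamma$. ∎

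### A.3 Hidden directions

**Definition 1.** A *pattern* is a law $\pi$ of $(t,y)\in\mathbb R^3\times\mathbb R$ with $\mathbb E|t|^3<\infty$, under which $t_3$ is standard normal and independent of $(t_1,t_2,y)$. Let $\pi'$ be its image under exchanging $t_2$ and $t_3$. The *size* of the pattern is

$$
\alpha=\int(1+|t|^3)\,d|\pi-\pi'| .
$$

Its *order* is $j=2$ if $\mathbb E_\pi[t_2\mid y]=0$, and $j=1$ otherwise.

Given $O=(u,v,w)$, let $P_O$ be the law of $(Ot+g,y)$, where $(t,y)\sim\pi$ and $g$ is an independent standard Gaussian vector in $\{u,v,w\}^\perp$. Define $Q_O$ in the same way from $\pi'$. Then $P_O$ depends only on $(u,v)$, and $Q_O$ only on $(u,w)$.

In the experiment $\mathbb P$, we draw $O$ uniformly and then draw $n+n_0$ records from $P_O$. The learner observes the release $Y$ of the first $n$ records, the other $n_0$ records in the clear, and an independent random seed. The experiment $\mathbb Q$ uses $Q_O$ instead. Under $\mathbb Q$, given the observations and $(u,w)$, the vector $v$ is uniform on the unit sphere of $\{u,w\}^\perp$.

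**Theorem 3.** *For every event $E$ determined by $O$ and the observations, and every $1\le K\le d$,*

$$
\mathbb P(E)\le e^{2K}\mathbb Q(E)+\frac1K\left[Cn\epsilon\alpha\left(\frac{\log d}{\sqrt d}\right)^j+n_0\operatorname{KL}(\pi\|\pi')+1\right]. \tag{8}
$$

*In particular, there is $c_0>0$ such that if $n_0=0$ and $n\epsilon\alpha\le c_0d^{1+j/2}/\log^jd$, then every estimator $\hat v$ based on $(Y,u)$ satisfies $\mathbb E|\hat v-v|\ge1/4$ under $\mathbb P$.*

*Proof.* Apply Theorem 1 to $(P_O,Q_O)$, obtaining $\ell_O$, $A(O)$ and $\varphi_O$. The construction is measurable in $O$, and $\Psi$ does not depend on $O$. We first show that

$$
\mathbb E_O\int\varphi_O\,d(P_O-Q_O)\le C\alpha\left(\frac{\log d}{\sqrt d}\right)^j. \tag{9}
$$

For each $r>0$ and $y$, apply Theorem 2 to $A$ and $\omega\mapsto\Psi(r\omega,y)$. Call the resulting function $F_{r,y}$ and its gradient at zero $\gamma_{r,y}$. For fixed $t$, the norm of $Ot+g$ is $r=(|t|^2+\chi^2_{d-3})^{1/2}$. It is independent of $O$ and of the direction of $g$. The left side of (9) therefore equals

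$$
\int\mathbb E_rF_{r,y}(t/r)\,d(\pi-\pi')(t,y).
$$

Since $\mathbb Er^{-2}\le1/(d-5)$, Theorem 2 gives

$$
\mathbb E_rF_{r,y}(t/r)=\mathbb E_rF_{r,y}(0)+t^T\bar\gamma(|t|,y)+O\!\left(\frac{|t|^2\log^2d}d\right), \tag{10}
$$

where $\bar\gamma(|t|,y)=\mathbb E_r[\gamma_{r,y}/r]$ has norm at most $C\log d/\sqrt d$. The first term depends only on $(|t|,y)$, so it integrates to zero against $\pi-\pi'$. This proves (9) for $j=1$.

For $j=2$, let $q$ be the density of $\chi^2_{d-3}$, extended by zero to the negative axis. Direct calculation gives $\int(q')^2/q=1/(2(d-7))$. By Cauchy–Schwarz, $\int_0^\infty s^{-1/2}|q'(s)|\,ds\le C/d$. Consequently

$$
|\bar\gamma(|t|,y)-\bar\gamma(0,y)|\le C\log d\int_0^\infty s^{-1/2}\,|q(s-|t|^2)-q(s)|\,ds\le\frac{C|t|^2\log d}d .
$$

We may thus replace the linear term of (10) by $t^T\bar\gamma(0,y)$ at a cost of $O(|t|^3\log d/d)$. The new term integrates to zero against $\pi-\pi'$, because $\mathbb E_\pi[t_2-t_3\mid y]=0$. This proves (9) for $j=2$.

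The log likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $\ell_O(Y)+\ell'$, where $\ell'$ comes from the clear records. Theorem 1 and (9) give

$$
\mathbb P\{\ell_O(Y)\ge K\}\le\frac{Cn\epsilon\alpha}K\left(\frac{\log d}{\sqrt d}\right)^j .
$$

The negative part of $\ell'$ has mean at most $\mathbb Ee^{-\ell'}\le1$. Markov's inequality therefore gives $\mathbb P\{\ell'\ge K\}\le(n_0\operatorname{KL}(\pi\|\pi')+1)/K$. Outside these two events the likelihood ratio is at most $e^{2K}$, which proves (8).

For the last claim, take $E=\{|\hat v-v|\le1/2\}$. The unit vectors within distance $1/2$ of a given point lie in a cap $\{v:v^Tv_0\ge1/2\}$ with $|v_0|=1$. The usual bound on spherical caps gives $\mathbb Q(E)\le e^{-(d-2)/8}$. With $K=d/32$ and $c_0$ small, (8) gives $\mathbb P(E)\le1/2$. ∎

### A.4 Example: the mean of a Gaussian

**Theorem 4.** *For records $x_i\sim N(\mu,I)$ with $|\mu|\le1$, the minimax value of $\mathbb E|\hat\mu-\mu|$ over $\epsilon$-differentially private additive mechanisms and learners lies between*

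$$
c\min\left\{1,\sqrt{\frac dn}+\frac{d^{3/2}}{n\epsilon\log d}\right\}
\quad\text{and}\quad
C\left(\sqrt{\frac dn}+\frac{d\sqrt{d+\log n}}{n\epsilon}\right).
$$

*Proof.* Take the pattern with $t\sim N((0,a,0),I)$ and $y=0$, where $0<a\le1$. It has order 1 and size at most $Ca$, and $\mu=av$. For $a=c\min\{1,d^{3/2}/(n\epsilon\log d)\}$, Theorem 3 applied to $\hat v=\hat\mu/a$ gives error at least $a/4$. The lower bound $c\min\{1,\sqrt{d/n}\}$ is the classical one without privacy.

For the upper bound, take $T(x)=\bar x$ with $B=1+\sqrt{2d+4\log n}$, use the noise of the marginal mechanism, and set $\hat\mu=Y/n$. One record changes the sum by at most $2B$, so this is private. The noise has mean norm $2Bd/\epsilon$, sampling contributes at most $\sqrt{d/n}$, and projection contributes at most $4/n$ by (4). ∎

## B Linear regression from perturbed statistics

### B.1 The mechanisms in detail

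**Theorem 5.** *Both mechanisms of Section 4.3 are $\epsilon$-differentially private. Let $B^2=(\kappa+1)(2p+4h)$ with $h\ge0$. Uniformly over $\mathcal G$, the full mechanism satisfies*

$$
\mathbb E|\hat\beta-\beta|\le C\left(\sqrt{\frac dn}+\frac{d(d+h)}{n\epsilon}+e^{-h-d/8}\right).
$$

*With $h=0$, the marginal mechanism satisfies*

$$
\mathbb E\left|\frac Yn-\sqrt{\frac2\pi}\,\Sigma\beta\right|\le C\left(\sqrt{\frac dn}+\frac{d^{3/2}}{n\epsilon}+e^{-d/8}\right).
$$

*Proof.* (i) *The full mechanism.* Integrating out $H$ shows that $\xi$ has density proportional to $\det(\lambda^2I+\xi\xi^T)^{-2p}$. The gradient of its logarithm is $-4p(\lambda^2I+\xi\xi^T)^{-1}\xi$, which has operator norm at most $2p/\lambda$. Replacing a record changes the sum by at most $2B^2$ in nuclear norm. The log density therefore changes by at most $4pB^2/\lambda=\epsilon$.

Standard Gaussian matrix bounds [21] give $\mathbb E\|G\|\le2\sqrt p$ and $\mathbb E\|H^{-1/2}\|\le e\sqrt{3p}/(2p)$. Hence $\mathbb E\|\xi\|\le5\lambda$.

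The error is always at most 2, so we may assume $n\ge d$. The matrix $\Gamma=\mathbb Ezz^T$ has norm at most $\kappa+1$. The unprojected sample covariance is within $C\sqrt{d/n}$ of $\Gamma$ in expected operator norm [22]. Projection contributes at most $\mathbb E(|z|^2-B^2)_+\le Ce^{-h-d/8}$ by (4). Thus $\Delta=\|Y/n-\Gamma\|$ obeys the claimed bound in expectation.

If $\Delta\le1/2$, then $\hat\Sigma\succeq I/2$. Since $|\beta|\le1$,

$$
|\hat\beta-\beta|\le|\hat\Sigma^{-1}(\hat q-\hat\Sigma\beta)|\le4\Delta .
$$

If $\Delta>1/2$, the error is at most $2\le4\Delta$.

(ii) *The marginal mechanism.* One record changes the sum by at most $2B$, which gives privacy. We have $\mathbb E[\operatorname{sign}(y)x]=\sqrt{2/\pi}\,\Sigma\beta$. Sampling contributes at most $\sqrt{\kappa d/n}$, noise contributes $2Bd/(n\epsilon)$, and (4) bounds the projection error. ∎

### B.2 The three phases of ranking accuracy

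We use one family of patterns for both remaining theorems. For $0\le a\le(\kappa-1)/2$, let $\pi_a$ be the centred Gaussian pattern with $\operatorname{Var}(y)=1$ and

$$
\operatorname{Cov}\begin{pmatrix}t_1\\t_2\end{pmatrix}=\begin{pmatrix}1+a&a\\a&1+a\end{pmatrix},\qquad
\mathbb E[t_1y]=\rho\sqrt{\frac{1+2a}{1+a}},\qquad\mathbb E[t_2y]=0 .
$$

Under the corresponding law $P_O$,

$$
\Sigma=I+a(u+v)(u+v)^T,\qquad\beta=\frac{\rho\,\big((1+a)u-av\big)}{\sqrt{(1+a)(1+2a)}} . \tag{11}
$$

The eigenvalues of $\Sigma$ are $1$ and $1+2a$, and $\beta^T\Sigma\beta=\rho^2$. Hence $P_O\in\mathcal G$. The direction $v$ enters $\beta$, although $v^Tx$ is independent of $y$, so the pattern has order 2.

The covariance of $\pi_a$ is smooth in $a$ and uniformly non-degenerate, and $\pi_0=\pi_0'$. Differentiating the densities in $a$ shows that $\pi_a$ has size at most $Ca$. Also $\operatorname{KL}(\pi_a\|\pi_a')\le C$.

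**Definition 2.** Let

$$
V=\sup\ \inf_{P\in\mathcal G}\ \mathbb E\operatorname{Sp}(\hat f,P).
$$

The supremum is over $\epsilon$-differentially private additive mechanisms, and over learners that compute a score $\hat f$ from $Y$ and $n_0$ further independent records.

**Theorem 6.** *Let $d\to\infty$, with $n$, $\epsilon$ and $n_0=o(d)$ depending on $d$.*

1. *If $n\epsilon=o(d^{3/2}/\log d)$, then $V\to0$.*
2. *If $n\epsilon/d^{3/2}\to\infty$ and $n\epsilon=o(d^2/\log^2d)$, then $V\to S\big(2\sqrt\kappa\,\rho/(\kappa+1)\big)$.*
3. *If $n\epsilon/d^2\to\infty$, then $V\to S(\rho)$.*

*Proof.* (i) *Attaining the values.* A constant score attains 0. In case 3, Theorem 5 with $h=0$ gives $\mathbb E|\hat\beta-\beta|\to0$. Together with $|\beta|\ge\rho/\sqrt\kappa$ and (3), this settles that case.

In case 2, put $q=\Sigma\beta$, so that $|q|\ge\rho$. By Theorem 5, the angle between the release of the marginal mechanism and $q$ tends to zero in probability, uniformly over $\mathcal G$. Kantorovich's inequality gives

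$$
\operatorname{Corr}(x^Tq,y)=\frac{\rho\,|q|^2}{\sqrt{(q^T\Sigma q)(q^T\Sigma^{-1}q)}}\ge\frac{2\sqrt\kappa}{\kappa+1}\rho .
$$

It remains to bound $V$ from above in cases 1 and 2.

(ii) *The patterns.* In case 1, take the centred Gaussian pattern with $t\sim N(0,I)$, $\operatorname{Var}(y)=1$ and $\mathbb E[y\mid t]=\rho t_2$. It has order 1 and gives $\Sigma=I$ and $\beta=\rho v$. In case 2, take $\pi_a$ with $a=(\kappa-1)/2$.

Let $r_*=\operatorname{Corr}_\pi(t_1,y)$. This equals $0$ in case 1 and $2\sqrt\kappa\,\rho/(\kappa+1)$ in case 2. In both cases, the square bracket in (8) is $o(d)$. Write $P_{u,v}$ for $P_O$.

(iii) *A score that does not depend on $v$.* Fix $u,w$ and a score $f$, and let $v$ be uniform on the unit sphere of $\{u,w\}^\perp$. Let $P_*$ be obtained from $P_{u,v}$ by replacing $t_2$ with an independent standard normal variable. It does not depend on $v$, and its best linear score has correlation $r_*$. We claim that

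$$
\operatorname{TV}\big(\mathbb E_vP_{u,v}^{\otimes3},\,P_*^{\otimes3}\big)\to0 . \tag{12}
$$

Condition on the variables $(t,y)$ of the three records, and let $b\in\mathbb R^3$ list their values of $t_2$. The components of their covariates in $\{u,w\}^\perp$ form a $(d-2)\times3$ matrix. Its law is invariant under orthogonal maps of that space, so it is obtained from the law of its Gram matrix by a fixed Markov kernel. The Gram matrix is $bb^T+W$, where $W$ is a $3\times3$ Wishart matrix with $d-3$ degrees of freedom. Under $P_*$ the same description holds with $b$ replaced by an independent standard normal vector.

By the local central limit theorem, the standardised law of $W$ converges in total variation to a non-degenerate Gaussian law on symmetric matrices. A fixed shift of $W$ becomes $O(d^{-1/2})$ after standardisation, so it changes the law by $o(1)$ in total variation. Dominated convergence proves (12).

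Since $\operatorname{Sp}$ is the expectation of a bounded function of three records, (12) and (3) give

$$
\mathbb E_v\operatorname{Sp}(f,P_{u,v})\le S(r_*)+o(1),
$$

uniformly in $f,u,w$.

The covariance of $P_{u,v}$ is uniformly non-degenerate and is $C$-Lipschitz in $v$ for the Frobenius norm. The Gaussian formula for relative entropy and Pinsker's inequality give $\operatorname{TV}(P_{u,v},P_{u,\tilde v})\le C|v-\tilde v|$. Hence $v\mapsto\operatorname{Sp}(f,P_{u,v})$ is $C$-Lipschitz, whatever $f$ is. For fixed $s\in(0,1)$ and large $d$, concentration on the sphere [22] yields

$$
\Pr\nolimits_v\{\operatorname{Sp}(f,P_{u,v})>S(r_*)+s\}\le2e^{-c_1s^2d}, \tag{13}
$$

where $0<c_1\le1$ does not depend on $f$.

(iv) *The learned score.* Let $E=\{\operatorname{Sp}(\hat f,P_{u,v})>S(r_*)+s\}$. Under $\mathbb Q$ we may condition on the observations and $(u,w)$ and apply (13). This gives $\mathbb Q(E)\le2e^{-c_1s^2d}$. With $K=c_1s^2d/4$, inequality (8) gives $\mathbb P(E)\to0$, uniformly over mechanisms and learners.

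The infimum over $\mathcal G$ is at most the average over $O$. Thus $\limsup V\le S(r_*)+s$ for every $s\in(0,1)$. ∎

### B.3 Convergence rate

**Theorem 7.** *The bounds (2) hold for all $n\ge1$ and $0<\epsilon\le1$. The infimum is over $\epsilon$-differentially private additive mechanisms and learners based on $Y$, and the supremum is over $\mathcal G$.*

*Proof.* The upper bound is Theorem 5 with $h=\log n$.

For the lower bound, take the pattern $\pi_a$ with

$$
a=c\min\left\{1,\frac{d^2}{n\epsilon\log^2d}\right\}.
$$

For $c$ small enough, $a\le(\kappa-1)/2$ and the last part of Theorem 3 applies with $j=2$. By (11), $\beta=b_1u-b_2v$ for known numbers $b_1,b_2$, with $b_2\ge\rho a/\kappa$. Given a learner $\hat\beta$, set $\hat v=(b_1u-\hat\beta)/b_2$. Averaging over $O$,

$$
\mathbb E|\hat\beta-\beta|=b_2\,\mathbb E|\hat v-v|\ge\frac{\rho a}{4\kappa}.
$$

The lower bound $c\min\{1,\sqrt{d/n}\}$ holds without privacy. It is the classical Fano bound for $\Sigma=I$ and $|\beta|=\rho$, where the relative entropy per record is $|\beta-\tilde\beta|^2/(2(1-\rho^2))$. Taking the larger of the two lower bounds gives (2). ∎
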